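\documentclass{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mg}{M^*}
\newcommand{\tM}{\widetilde M}
\newcommand{\tX}{\widetilde X}
\newcommand{\tY}{\widetilde Y}
\newcommand{\hX}{\widehat X}
\newcommand{\hA}{\widehat A}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Optimal recovery guarantees for weighted low-rank approximation\\ via alternating minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
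\maketitle

\begin{abstract}
Weighted low-rank approximation is a standard way to estimate a low-rank matrix whose entries are observed with uneven noise. Li, Liang and Risteski proved that alternating minimization recovers a $\mu$-incoherent $n\times n$ matrix of rank $k$ when the weights are non-degenerate, with parameter $\lambda$, and lie within spectral distance $\gamma n$ of the all-one matrix. For condition number $\tau$, their theorem needs at least $\gamma=O(\lambda/(\tau^{3/2}\mu k^2))$. It gives spectral error $O(k\tau\delta/\lambda)$, where $\delta$ is the spectral norm of the weighted noise.

We give an alternating minimization algorithm that needs only $\gamma=O(\lambda/(\mu k))$ and has error $O(\sqrt k\,\delta/\lambda)$ in the Frobenius norm. It is deterministic, it converges geometrically from every starting point, and its guarantee does not involve the condition number. We show that both bounds are optimal up to absolute constants among all estimators. The main idea is to confine the rows of the iterates to ellipsoids that follow their singular values, instead of a fixed ball.

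We also locate the threshold for $\gamma$ exactly. A semidefinite program recovers the matrix whenever $\gamma\mu k<\lambda$, while recovery can be impossible when $\gamma\mu k$ exceeds $\lambda$ by an arbitrarily small amount.
\end{abstract}

\section{Introduction}

Data matrices in recommendation systems, language processing and the experimental sciences are often modeled as $M=\Mg+N$, where $\Mg$ has low rank and $N$ is noise. Usually some entries are far more reliable than others. One then chooses non-negative weights $W_{ij}$ and looks for a rank-$k$ matrix $Z$ minimizing $\sum_{i,j}W_{ij}(M_{ij}-Z_{ij})^2$~\cite{SJ}. Matrix completion is the case of binary weights. The problem is NP-hard already for $k=1$~\cite{GG}, and the common heuristic is to write $Z=XY^\top$ and optimize the two factors in turn.

Li, Liang and Risteski~\cite{LLR} gave the first recovery guarantee for this heuristic with deterministic real weights and arbitrary noise. They assume that $\Mg$ is $\mu$-incoherent, that $W$ is within spectral distance $\gamma n$ of the all-one matrix, and that each row and column of $W$ gives weight at least $\lambda$ to every direction in the corresponding singular space of $\Mg$. Let $\tau$ be the condition number of $\Mg$, let $d_{\max}$ be the largest row sum of $W$, and let $\circ$ be the entrywise product. Their main theorem states that
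\begin{equation}\label{eq:llr}
\gamma=O\left(\min\left\{\sqrt{\frac{n}{d_{\max}}}\,\frac{\lambda}{\tau\mu^{3/2}k^2},\ \frac{\lambda}{\tau^{3/2}\mu k^2}\right\}\right)
\quad\Longrightarrow\quad
\|\tM-\Mg\|_2\le O\left(\frac{k\tau}{\lambda}\right)\|W\circ N\|_2+\epsilon
\end{equation}
for the output $\tM$. The algorithm has since been made faster~\cite{SYYZ}, but to our knowledge neither side of \eqref{eq:llr} has been improved for general weights.

In this paper we bring both sides to their optimal form. We give an alternating minimization algorithm for which
\begin{equation}\label{eq:ours}
\gamma=O\left(\frac{\lambda}{\mu k}\right)
\quad\Longrightarrow\quad
\|\tM-\Mg\|_F\le O\left(\frac{\sqrt k}{\lambda}\right)\|W\circ N\|_2+\epsilon .
\end{equation}
The condition number and the row sums disappear, the powers of $k$ and $\mu$ drop, and the error is measured in a stronger norm. No initialization procedure is needed. Two explicit examples show that no estimator can improve either side of \eqref{eq:ours} by more than a constant factor, even if the error is measured in the spectral norm.

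The algorithm differs from that of~\cite{LLR} in two ways. First, their clipping step compares each row of an iterate with a single threshold, which cannot suit large and small singular values at once. We constrain the rows to an ellipsoid computed from the iterate. On this ellipsoid the weighted loss has enough curvature even when some of the row regressions are singular. Second, a least squares update cannot find a component of $\Mg$ that is missing from both factors. We find such components by greedy rank-one steps on a penalized version of the same loss. These steps can be dropped once the error is small compared with the least singular value.

\paragraph{Further results}
The constant in \eqref{eq:ours} can be determined if one allows a slower polynomial-time algorithm. In Appendix~\ref{app:sdp} we show that one semidefinite program achieves stable recovery whenever $\gamma\mu k<\lambda$, and the lower bound shows that this threshold is exact. For completion from a $d$-regular Ramanujan graph, the condition holds when $d>4\mu^2k^2/\lambda^2$.

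\section{Related work}

The closest work is~\cite{LLR}. We use its model, and its plan of alternating least squares with a step that restores incoherence. Song, Ye, Yin and Zhang~\cite{SYYZ} obtain the error bound of \eqref{eq:llr} in time $\widetilde O((\|W\|_0k+nk^3)\log(1/\epsilon))$, for $\gamma$ polynomially small in $n$. The current version of their paper also reports that the guarantee claimed in~\cite{LLR} for random initialization fails. Another line of work approximates the optimal value of the weighted objective when $W$ has low rank~\cite{RSW}. It does not address recovery of a ground truth.

For binary weights supported on a $d$-regular expander, Bhojanapalli and Jain~\cite{BJ} stated that nuclear norm minimization is exact when $d=\Omega(\mu^2k^2)$, under a strong incoherence assumption. Burnwal and Vidyasagar~\cite{BV} found a gap in the proof. Their replacement requires $d=\Omega(k^3)$ and a lower bound on the density $d/n$. In the same model, Xu, Li and Lin~\cite{XLL} proved exact recovery by projected gradient descent for $d=\Omega(\tau^2\mu^2k^3)$. For uniformly random samples much more is known: a number of samples nearly linear in $\mu kn$ suffices, even for non-convex methods~\cite{CLY}. Such results use randomness beyond the spectral gap, and we do not improve on them.

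Several of our tools come from earlier work. The mixing inequality (Lemma~\ref{lem:mix}) goes back to~\cite{BJ,LLR}, and the form used here appears in~\cite{CG,CL}. Repeated spectral steps on the residual were used to reduce the dependence on $\tau$ under random sampling in~\cite{HW,JN,CLY}. Tong, Ma and Chi~\cite{TMC} introduced a clipping step that does not depend on the choice of factorization, although its threshold is still set by the largest singular value. Penalties on row norms appear in~\cite{SL,GLM}. Our greedy step and its convergence proof follow the relaxed greedy and Frank--Wolfe methods~\cite{Jones,Hazan}. The reflected ridge step in our update is the reflected resolvent from operator splitting~\cite{LM}. Finally, our semidefinite program is a moment relaxation in the sense of~\cite{Las}. Such relaxations were applied to rank-one completion in~\cite{CD}.

\section{Problem definition and assumptions}

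We write $A^i$ for the $i$-th row of $A$ and $\|A\|_{2,\infty}=\max_i\|A^i\|_2$. If $X$ has orthonormal columns, then $\Pi_X=XX^\top$ and $\Pi_X^\perp=I-\Pi_X$. We allow $X$ to have no columns, in which case $\Pi_X=0$. The all-one matrix is $E$.

The input consists of an observation $M=\Mg+N\in\R^{n\times n}$ and a non-negative weight matrix $W$. The ground truth $\Mg$ has rank $k$ and SVD $U\Sigma V^\top$, and $\sigma_{\min}$ denotes its $k$-th singular value. The noise $N$ is arbitrary. Put
\[
\ip{A}{B}_W=\sum_{i,j}W_{ij}A_{ij}B_{ij},\qquad \|A\|_W^2=\ip AA_W .
\]
We work under the following assumptions from~\cite{LLR}.
\begin{itemize}
\item[\textbf{(A1)}] \emph{Incoherence}: $\|U\|_{2,\infty}^2\le\mu k/n$ and $\|V\|_{2,\infty}^2\le\mu k/n$, where $1\le\mu\le n/k$.
\item[\textbf{(A2)}] \emph{Spectral gap}: $\|W-E\|_2\le\gamma n$.
\item[\textbf{(A3)}] \emph{Non-degeneracy}: let $D_i$ and $D'_j$ be the diagonal matrices formed from row $i$ and column $j$ of $W$. For some $\lambda\in(0,1]$ and all $i,j$,
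\[
V^\top D_iV\succeq\lambda I,\qquad U^\top D'_jU\succeq\lambda I .
\]
\end{itemize}
In~\cite{LLR}, (A3) also includes upper bounds, which we do not need.\footnote{That paper writes $D_i$ in both inequalities. Its update of the second factor uses the column version, which is also the version stated in~\cite{SYYZ}. The two agree for symmetric $W$, and our lower bounds hold under either reading.} Nor do we need to normalize $\Mg$. Throughout we abbreviate
\[
\nu=\frac{\mu k}{n},\qquad \eta=\gamma\mu k=\gamma n\nu,\qquad \delta=\|W\circ N\|_2,\qquad \theta=10^{-5}.
\]
We have not tried to optimize the constant $\theta$.

\section{Algorithm and results}

For a matrix $A$ with $n$ rows, define the ellipsoid of row vectors
\[
\cB(A)=\{fA:\ \|f\|_2\le\sqrt\nu\}=\{x(A^\top A)^{1/2}:\ \|x\|_2\le\sqrt\nu\}.
\]
If the columns of $A$ lie in the span of $U$, then $A=\Pi_UA$, and (A1) puts every row of $A$ in $\cB(A)$. This is the form of incoherence that the algorithm uses.

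Algorithm~\ref{alg:main} keeps an estimate $Z_t$ of rank at most $k$. In each round it updates the left factor and then the right factor, with a clipping step before each update. It then applies a greedy correction and truncates to rank $k$.

The correction works with positive semidefinite matrices $P$ of order $2n$. Let $C(P)$ be the upper right $n\times n$ block of $P$, and set
\begin{equation}\label{eq:psi}
\omega(P)^2=\frac1\nu\sum_{i=1}^{2n}P_{ii}^2+\frac{(\tr P)^2}{k},\qquad
\Psi(P)=\|M-Z'-C(P)\|_W^2+\theta\,\omega(P)^2 ,
\end{equation}
where $Z'$ is the estimate being corrected. With $R=W\circ(M-Z'-C(P))$, we have
\[
H(P):=-\tfrac12\nabla\Psi(P)=\frac12\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}-\frac\theta\nu\diag(P_{11},\dots,P_{2n,2n})-\frac{\theta\tr P}{k}I .
\]

\begin{algorithm}[!t]
\caption{Main algorithm}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $M$, $W$, $k$, $\mu$, number of rounds $T$, any $Z_0$ of rank at most $k$ (for example $Z_0=0$)
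\FOR{$t=0,\dots,T-1$}
\STATE $Y=\textsc{Clip}(Z_t^\top)$, \quad $\tX=\textsc{Update}(M,W,Z_t,Y)$
\STATE $X=\textsc{Clip}(\tX)$, \quad $\tY=\textsc{Update}(M^\top,W^\top,Z_t^\top,X)$
\STATE $Z'=X\tY^\top+\Pi_X^\perp\tX Y^\top$
\STATE $Z_{t+1}=$ rank-$k$ truncated SVD of $\textsc{Correct}(M,W,Z')$
\ENDFOR
\ENSURE $\tM=Z_T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!t]
\caption{Ellipsoidal clipping (\textsc{Clip})}\label{alg:clip}
\begin{algorithmic}[1]
\REQUIRE a matrix $A$ with $n$ rows and rank at most $k$
\STATE Write $A=QS$, where $Q$ is an orthonormal basis of the column space of $A$
\STATE For each $i$, let $\bar Q^i=\argmin\{\|xS-A^i\|_2:\ \|x\|_2\le\sqrt\nu\}$
\STATE Let $O$ be an orthonormal basis for the eigenvectors of $(Q-\bar Q)^\top(Q-\bar Q)$ with eigenvalue at most $1/4$
\ENSURE the orthonormal factor in the QR decomposition of $\bar QO$
\end{algorithmic}
\end{algorithm}

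\begin{algorithm}[!t]
\caption{Constrained least squares (\textsc{Update})}\label{alg:update}
\begin{algorithmic}[1]
\REQUIRE $M$, $W$, an estimate $Z$, a matrix $Y$ with orthonormal columns
\STATE $X'=\argmin_X\ \|M-XY^\top\|_W^2+\|X-ZY\|_F^2$, \quad $\hX=2X'-ZY$
\ENSURE a minimizer $\tX$ of $\|M-XY^\top\|_W^2$ subject to $X^i\in\cB(\hX)$ for all $i$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!t]
\caption{Greedy correction (\textsc{Correct})}\label{alg:correct}
\begin{algorithmic}[1]
\REQUIRE $M$, $W$, an estimate $Z'$
\STATE $P_0=0$, \quad $m=\lceil k/\theta+12n/\mu\rceil$
\FOR{$l=0,\dots,m-1$}
\STATE Let $z$ be a unit eigenvector for the largest eigenvalue of $H(P_l)$
\STATE Let $P_{l+1}$ minimize $\Psi$ over $\{\alpha P_l+\beta zz^\top:\ \alpha,\beta\ge0\}$
\ENDFOR
\ENSURE $Z'+C(P_m)$
\end{algorithmic}
\end{algorithm}

\begin{thm}[Main]\label{thm:main}
Let $\Mg,W$ satisfy \textbf{(A1)}--\textbf{(A3)} with
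\[
\gamma\le\frac{\theta\lambda}{\mu k}.
\]
For every starting matrix $Z_0$ of rank at most $k$, the output of Algorithm~\ref{alg:main} has rank at most $k$ and satisfies
\[
\|\tM-\Mg\|_F\le\max\left\{\frac{\sqrt k}{\theta\lambda}\,\|W\circ N\|_2,\ \ 2^{-T}\|Z_0-\Mg\|_F\right\}.
\]
\end{thm}

\paragraph{Remarks}
With $Z_0=0$ and the normalization $\|\Mg\|_2=\Theta(1)$ of~\cite{LLR}, we obtain \eqref{eq:ours} after $O(\log(k/\epsilon))$ rounds. The algorithm is not told $\gamma$, $\lambda$, $\delta$ or any singular value of $\Mg$.

The minimizations in \textsc{Clip} and \textsc{Update} separate over rows. Each is a convex quadratic problem in at most $k$ variables, either unconstrained or over a Euclidean ball. \textsc{Correct} computes $O(n)$ eigenvectors of matrices with $O(\|W\|_0+n)$ non-zero entries. A round therefore consists of polynomially many standard operations. We treat these operations as exact, as is customary for the SVD, and do not analyze rounding. Because of \textsc{Correct}, a round costs more than in~\cite{LLR,SYYZ}.

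The correction is needed only while some singular direction may be missing. Suppose that $\sqrt k\delta/(\theta\lambda)\le\sigma_{\min}/8$ and $Z_0=0$. By part (2) of Lemma~\ref{lem:round}, the theorem still holds if lines 4 and 5 are replaced by $Z_{t+1}=X\tY^\top$ after the first $\lceil\log_2(8\sqrt k\,\tau)\rceil$ rounds.

\medskip
The next theorem removes the constant $\theta$, using a different algorithm.

\begin{thm}[Recovery up to the threshold]\label{thm:sdp}
Let $\Mg,W$ satisfy \textbf{(A1)}--\textbf{(A3)} with $\gamma\mu k<\lambda$. Given rational $M,W,k,\mu,\lambda,\gamma$, a bound $L\ge\max\{1,\|\Mg\|_F\}$ and $\epsilon\in(0,1)$, one can compute a matrix $\tM$ of rank at most $k$ with
\[
\|\tM-\Mg\|_F\le\frac{6\sqrt k}{\lambda-\gamma\mu k}\,\|W\circ N\|_2+\epsilon
\]
in time polynomial in the input length and $\log(1/\epsilon)$.
\end{thm}

Both theorems are matched by lower bounds that hold regardless of running time.

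\begin{thm}[Lower bounds]\label{thm:lower}
In each case below there are a weight matrix $W$ and two rank-$k$ matrices $M^+,M^-$, both satisfying \textbf{(A1)}--\textbf{(A3)} with condition number at most $2$. The observation is $M=(M^++M^-)/2$.
\begin{enumerate}
\item[(1)] Let $k,\mu\ge1$ and $q\ge2$ be integers, let $\lambda\in(0,1]$, and let $n$ be a multiple of $q\mu k$. One can have
\[
\gamma\mu k\le\lambda+q^{-1/2},\qquad W\circ(M-M^\pm)=0,\qquad \|M^\pm\|_2=1,\qquad \|M^+-M^-\|_2\ge q^{-1/2}.
\]
\item[(2)] Let $k\ge2$, let $\lambda\in(0,1/2]$, and let $n\ge2k$ be a power of two. For every sufficiently small $\delta>0$ one can have
\[
\mu=2,\qquad \gamma\le n^{-1/2},\qquad \|W\circ(M-M^\pm)\|_2=\delta,\qquad \|M^+-M^-\|_2\ge\frac{\sqrt k\,\delta}{2\lambda}.
\]
\end{enumerate}
Hence every estimate computed from $(M,W)$ has spectral error at least $\frac12\|M^+-M^-\|_2$ for one of the two ground truths.
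\end{thm}

Part (1) shows that no guarantee of the form \eqref{eq:ours} extends to any value $\gamma\mu k>\lambda$. In part (2) the hypothesis of Theorem~\ref{thm:main} holds for large $n$, so the factor $\sqrt k/\lambda$ is necessary however small $\gamma$ is assumed to be.

\subsection{Comparison with prior work}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c}
\hline
 & weights & admissible $\gamma$ & error $\Delta=\tM-\Mg$\\
\hline\hline
\cite{BJ} (proof gap, see~\cite{BV}) & 0--1 & $O\big(\frac{1}{\mu k}\big)$ & exact, no noise\\
\cite{XLL} & 0--1 & $O\big(\frac{1}{\tau\mu k^{3/2}}\big)$ & exact, no noise\\
\cite{LLR} & real & $O\big(\frac{\lambda}{\tau^{3/2}\mu k^2}\big)$ or smaller, see \eqref{eq:llr} & $\|\Delta\|_2=O(k\tau\delta/\lambda)$\\
\cite{SYYZ} & real & polynomially small in $n$ & $\|\Delta\|_2=O(k\tau\delta/\lambda)$\\
\hline
Theorem~\ref{thm:main} & real & $O\big(\frac{\lambda}{\mu k}\big)$ & $\|\Delta\|_F=O(\sqrt k\delta/\lambda)$\\
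Theorem~\ref{thm:sdp} & real & any $\gamma<\frac{\lambda}{\mu k}$ & $\|\Delta\|_F\le 6\sqrt k\delta/(\lambda-\gamma\mu k)$\\
Theorem~\ref{thm:lower} & real & nothing above $\frac{\lambda}{\mu k}$ & $\|\Delta\|_2=\Omega(\sqrt k\delta/\lambda)$\\
\hline
\end{tabular}
\caption{Guarantees for deterministic weights, with the additive $\epsilon$ omitted. The first two rows assume a strong form of (A3) with constant $\lambda$.}\label{tab}
\end{table}

Table~\ref{tab} summarizes the guarantees. To compare with matrix completion, let $\Omega$ be the biadjacency matrix of a $d$-regular bipartite graph and take $W=(n/d)\Omega$. Then $\|W-E\|_2=n\sigma_2(\Omega)/d$, and our theorems give the following.

\begin{cor}
Suppose that $\sigma_2(\Omega)\le2\sqrt d$, that \textbf{(A1)} and \textbf{(A3)} hold, and that the observed entries are noiseless. Algorithm~\ref{alg:main} converges geometrically to $\Mg$ if $d\ge4\mu^2k^2/(\theta\lambda)^2$. The algorithm of Theorem~\ref{thm:sdp} recovers $\Mg$ to any accuracy if $d>4\mu^2k^2/\lambda^2$.
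\end{cor}

This improves the degree bound of~\cite{XLL} by a factor of order $\tau^2k$. The assumptions of~\cite{BJ} imply (A3) with $\lambda=5/6$, so under them $d\ge6\mu^2k^2$ suffices. The order stated in~\cite{BJ} is therefore achievable in polynomial time. We do not settle whether nuclear norm minimization achieves it.

\section{Proof sketch}

We outline the argument for $N=0$. The complete proofs are in the appendices. The analysis in~\cite{LLR} tracks the angles between the iterates and the singular spaces, and converting between angles and matrix errors costs powers of $\tau$. We track only $r=\|Z_t-\Mg\|_F$.

The spectral gap enters through one inequality. If one matrix has a left factor with short rows and another has a right factor with short rows, then their weighted and unweighted inner products differ by $O(\eta)$ times the Frobenius norms of the remaining factors. Each step of the algorithm is designed so that only such pairs occur.

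\subsection{Update}

\paragraph{The first issue}
We need an incoherent basis $Y$ with $\|\Mg\Pi_Y^\perp\|_F=O(r)$, although $r$ may lie anywhere among the singular values of $\Mg$. Zeroing a whole row to repair a weak direction would damage the strong ones. Projecting the rows of a matrix $A$ onto $\cB(A)$ avoids this. It moves $A$ by at most $\|\Pi_U^\perp A\|_F$, because the rows of $\Pi_UA$ already lie in $\cB(A)$. A direction that is badly distorted by the projection carries little of $A$ and can be discarded. The remaining directions form an incoherent basis.

\paragraph{The second issue}
The matrices $Y^\top D_iY$ may be singular. In~\cite{LLR} the bad indices $i$ are counted, and this is where $d_{\max}$ enters. We instead use the constraint in \textsc{Update}, which says that $\tX=F\hX$ for some $F$ with short rows. The choice $F=\Pi_U$ is feasible, so consider the difference $\Delta=(F-\Pi_U)\hX Y^\top$. Assumption (A3) applies directly to $\Delta\Pi_V$. The rest, $\Delta\Pi_V^\perp$, is a matrix with short rows times a matrix of norm $O(r)$. Hence
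\[
\|\Delta\|_W^2\ge\lambda\|\Delta\|_F^2-O(\eta r)\|\Delta\|_F .
\]
It remains to make the feasible point $\Pi_U\hX$ close to the target $\Mg Y$. Along $U$, ridge regression with unit penalty halves the error up to $O(\eta r)$, so doubling the ridge step cancels it. Altogether $\|\tX-\Mg Y\|_F=O(\eta r/\lambda)$.

\subsection{Proofs of main results}

After the two updates, $Z'$ is accurate except for the block $\Pi_X^\perp\Mg\Pi_Y^\perp$. This block has factors with short rows on both sides, so it equals $C(P^*)$ for some $P^*$ with $\omega(P^*)=O(r)$. The first term of $\omega$ keeps the weighted norm close to the Frobenius norm, and the second limits how much noise can be fitted. Minimizing $\Psi$ thus recovers the block up to $O(\sqrt\theta\,r)$, and the round halves the error.

For Theorem~\ref{thm:sdp}, let $Z$ be any matrix satisfying the same assumptions as $\Mg$. Split $Z-\Mg$ into its parts inside and outside the span of $U$. Assumption (A3) bounds the weighted norm of each part from below, and the spectral gap bounds the cross term. This gives $\|Z-\Mg\|_W^2\ge(\lambda-\eta)\|Z-\Mg\|_F^2$. The assumptions on $Z$ can be written as matrix inequalities that are quadratic in $Z$, and the argument carries over to their semidefinite relaxation.

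\section{Conclusion}

In the model of Li, Liang and Risteski, the threshold for recovery is $\gamma\mu k=\lambda$. A constant factor below it, the best possible noise amplification is of order $\sqrt k/\lambda$, and alternating minimization with ellipsoidal constraints and a greedy correction attains this from any starting point. It remains open whether the same guarantee can be had in time $\widetilde O(\|W\|_0\,\mathrm{poly}(k))$ per round, and whether an alternating method can reach the exact threshold.

\begin{thebibliography}{99}
\small
\bibitem{BJ} S. Bhojanapalli and P. Jain. Universal matrix completion. In \emph{ICML}, 2014.
\bibitem{BV} S. P. Burnwal and M. Vidyasagar. Deterministic completion of rectangular matrices using asymmetric Ramanujan graphs: exact and stable recovery. arXiv:1908.00963.
\bibitem{CLY} J.-F. Cai, X. Lu and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.
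\bibitem{CL} J. Chen and X. Li. Model-free nonconvex matrix completion: local minima analysis and applications in memory-efficient kernel PCA. \emph{JMLR}, 2019.
\bibitem{CG} Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. In \emph{COLT}, 2018.
\bibitem{CD} A. Cosse and L. Demanet. Stable rank one matrix completion is solved by two rounds of semidefinite programming relaxation. arXiv:1801.00368.
\bibitem{GLM} R. Ge, J. D. Lee and T. Ma. Matrix completion has no spurious local minimum. In \emph{NIPS}, 2016.
\bibitem{GG} N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. \emph{SIAM J. Matrix Anal. Appl.}, 2011.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HW} M. Hardt and M. Wootters. Fast matrix completion without the condition number. In \emph{COLT}, 2014.
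\bibitem{Hazan} E. Hazan. Sparse approximate solutions to semidefinite programs. In \emph{LATIN}, 2008.
\bibitem{JN} P. Jain and P. Netrapalli. Fast exact matrix completion with finite samples. In \emph{COLT}, 2015.
\bibitem{Jones} L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. \emph{Ann. Statist.}, 1992.
\bibitem{Las} J. B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.}, 2001.
\bibitem{LLR} Y. Li, Y. Liang and A. Risteski. Recovery guarantee of weighted low-rank approximation via alternating minimization. In \emph{ICML}, 2016. arXiv:1602.02262.
\bibitem{LM} P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 1979.
\bibitem{RSW} I. Razenshteyn, Z. Song and D. Woodruff. Weighted low rank approximations with provable guarantees. In \emph{STOC}, 2016.
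\bibitem{SYYZ} Z. Song, M. Ye, J. Yin and L. Zhang. Efficient alternating minimization with applications to weighted low rank approximation. In \emph{ICLR}, 2025. Revised version at arXiv:2306.04169.
\bibitem{SJ} N. Srebro and T. Jaakkola. Weighted low-rank approximations. In \emph{ICML}, 2003.
\bibitem{SL} R. Sun and Z.-Q. Luo. Guaranteed matrix completion via nonconvex factorization. In \emph{FOCS}, 2015.
\bibitem{TMC} T. Tong, C. Ma and Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. \emph{JMLR}, 2021.
\bibitem{XLL} H. Xu, S. Li and J. Lin. Nonconvex deterministic matrix completion by projected gradient descent methods. arXiv:2401.06592.
\end{thebibliography}

\appendix

\section{Preliminaries about the weighted inner product}

Since $W$ is non-negative, $\|\cdot\|_W$ is a seminorm and the Cauchy--Schwarz inequality holds for $\ip\cdot\cdot_W$. Summing (A3) over rows or columns gives, for all $A,B\in\R^{n\times k}$,
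\begin{equation}\label{eq:a3}
\|AV^\top\|_W^2\ge\lambda\|A\|_F^2,\qquad \|UB^\top\|_W^2\ge\lambda\|B\|_F^2 .
\end{equation}
For factors $A,B$ with any number of columns, the noise satisfies
\begin{equation}\label{eq:noise}
|\ip{N}{AB^\top}_W|=|\tr(A^\top(W\circ N)B)|\le\delta\|A\|_F\|B\|_F .
\end{equation}
Define the symmetric bilinear form $\cE(A,B)=\ip AB_W-\ip AB$.

\begin{lem}[Mixing; see~\cite{BJ,LLR,CG,CL}]\label{lem:mix}
For $A,B\in\R^{n\times p}$ and $F,G\in\R^{n\times q}$,
\[
|\cE(AB^\top,FG^\top)|\le\gamma n\Big(\sum_i\|A^i\|_2^2\|F^i\|_2^2\Big)^{1/2}\Big(\sum_j\|B^j\|_2^2\|G^j\|_2^2\Big)^{1/2}.
\]
In particular, if $\|A\|_{2,\infty}\le a\sqrt\nu$ and $\|G\|_{2,\infty}\le b\sqrt\nu$, then
\begin{equation}\label{eq:mix}
|\cE(AB^\top,FG^\top)|\le ab\,\eta\,\|B\|_F\|F\|_F .
\end{equation}
\end{lem}

\begin{proof}
Let $x_i,y_j$ be vectors in a Euclidean space. Applying (A2) to each coordinate and then Cauchy--Schwarz gives
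\begin{equation}\label{eq:vec}
\Big|\sum_{i,j}(W-E)_{ij}\ip{x_i}{y_j}\Big|\le\gamma n\Big(\sum_i\|x_i\|^2\Big)^{1/2}\Big(\sum_j\|y_j\|^2\Big)^{1/2}.
\end{equation}
Take $x_i=A^i\otimes F^i$ and $y_j=B^j\otimes G^j$, so that $\ip{x_i}{y_j}=(AB^\top)_{ij}(FG^\top)_{ij}$.
\end{proof}

We call $X$ an \emph{incoherent basis} if it has $n$ rows, its columns are orthonormal and number at most $k$, and $\|X\|_{2,\infty}\le2\sqrt\nu$.

\section{Proofs for alternating minimization with ellipsoidal clipping}

Throughout this section (A1)--(A3) hold and $\eta\le\theta\lambda$. In particular $\eta\le\theta\le1/2$. The assumptions are invariant under transposition, so each lemma also holds with rows and columns exchanged.

\subsection{Clipping}

\begin{lem}[Clipping]\label{lem:clip}
Let $A$ have rank at most $k$ and let $X=\textsc{Clip}(A)$. Then $X$ is an incoherent basis and
\[
\|\Pi_X^\perp A\|_F\le3\|\Pi_U^\perp A\|_F .
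\]
The same holds with $V$ in place of $U$.
\end{lem}

\begin{proof}
Put $B=Q-\bar Q$. The $i$-th row of $\Pi_UQ$ is $U^iU^\top Q$, which has norm at most $\sqrt\nu$. It is therefore a candidate for $\bar Q^i$, and
\[
\|BS\|_F\le\|(Q-\Pi_UQ)S\|_F=\|\Pi_U^\perp A\|_F .
\]
By the choice of $O$ we have $\|BO\|_2\le1/2$, so all singular values of $\bar QO=QO-BO$ are at least $1/2$. Thus $X=\bar QOR^{-1}$ with $\|R^{-1}\|_2\le2$, and $\|X\|_{2,\infty}\le2\sqrt\nu$.

The projection $\Pi_O$ commutes with $B^\top B$, and the eigenvalues of $B^\top B$ on its kernel exceed $1/4$. Hence
\[
\|BS\|_F^2=\|B\Pi_OS\|_F^2+\|B\Pi_O^\perp S\|_F^2\ge\|B\Pi_OS\|_F^2+\tfrac14\|\Pi_O^\perp S\|_F^2 .
\]
The columns of $\bar Q\Pi_OS$ lie in the span of $X$, so
\[
\|\Pi_X^\perp A\|_F\le\|QS-\bar Q\Pi_OS\|_F=\|B\Pi_OS+Q\Pi_O^\perp S\|_F\le3\|BS\|_F .\qedhere
\]
\end{proof}

\subsection{Update}

\begin{lem}[Update]\label{lem:update}
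Let $Y$ be an incoherent basis, and suppose that $\|Z-\Mg\|_F\le r$ and $\|\Mg\Pi_Y^\perp\|_F\le r$. Let $\tX=\textsc{Update}(M,W,Z,Y)$ and $J=\tX Y^\top-\Mg\Pi_Y$. Then
\[
\max\{\|J\|_F,\|J\|_W\}\le\frac{28\,\xi}{\lambda},\qquad\text{where }\xi=2\eta r+\sqrt k\,\delta .
\]
\end{lem}

\begin{proof}
For $B$ of the same shape as $Y$, put $g(B)=\ip{N+\Mg\Pi_Y^\perp}{BY^\top}_W$. The matrix $\Mg\Pi_Y^\perp=U(\Pi_Y^\perp V\Sigma)^\top$ is orthogonal to $BY^\top$ in the unweighted inner product. So \eqref{eq:mix} with $a=1$, $b=2$, together with \eqref{eq:noise}, gives
\begin{equation}\label{eq:g}
|g(B)|\le\xi\|B\|_F .
\end{equation}

\paragraph{The ridge step.}
Let $A_0=ZY-\Mg Y$, $A'=X'-\Mg Y$ and $\hA=\hX-\Mg Y=2A'-A_0$. Note that $\|A_0\|_F\le r$. The optimality condition for $X'$ says that, for all $B$,
\begin{equation}\label{eq:ridge}
\ip{A'Y^\top}{BY^\top}_W+\ip{A'-A_0}{B}=g(B).
\end{equation}
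Taking $B=A'$ gives $\|A'\|_F\le r+\xi$, and so $\|\hA\|_F\le3r+2\xi$. Equation \eqref{eq:ridge} can also be written as
\[
\ip{\hA}{B}=g(B)-\cE(BY^\top,A'Y^\top).
\]
Take $B=\Pi_U\hA$. Then $BY^\top$ has left factor $U$, and \eqref{eq:mix} applies with $a=1$, $b=2$. We obtain
\begin{equation}\label{eq:core}
\|\Pi_U\hA\|_F\le\xi+2\eta(r+\xi)\le3\xi .
\end{equation}

\paragraph{Upper bound on the weighted error.}
The feasible points of the constrained problem are the matrices $F\hX$ with $F\in\R^{n\times n}$ and $\|F\|_{2,\infty}\le\sqrt\nu$. They form a convex set, which contains $\Pi_U\hX$. Write $\tX=F\hX$ and put
\[
\Delta=(F-\Pi_U)\hX Y^\top,\qquad K=\Pi_U\hA Y^\top .
\]
Then $J=\Delta+K$, $\Delta=(\Delta Y)Y^\top$, and $\|K\|_F\le3\xi$ by \eqref{eq:core}. Moving from $\tX$ towards $\Pi_U\hX$ cannot decrease the loss, so $\ip{M-\tX Y^\top}{\Delta}_W\ge0$. Since $M-\tX Y^\top=N+\Mg\Pi_Y^\perp-K-\Delta$, the bounds \eqref{eq:g} and \eqref{eq:mix} give
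\begin{equation}\label{eq:upper}
\|\Delta\|_W^2\le g(\Delta Y)-\ip K\Delta_W\le\xi\|\Delta\|_F+(1+2\eta)\|K\|_F\|\Delta\|_F\le7\xi\|\Delta\|_F .
\end{equation}

\paragraph{Lower bound on the weighted error.}
Because $\Mg\Pi_V^\perp=0$, we have $\Delta\Pi_V^\perp=(F-\Pi_U)G^\top$ with
\[
G^\top=\hX Y^\top\Pi_V^\perp=(\hA Y^\top-\Mg\Pi_Y^\perp)\Pi_V^\perp,\qquad \|G\|_F\le4r+2\xi .
\]
The rows of $F-\Pi_U$ have norm at most $2\sqrt\nu$. The matrix $\Delta$ has right factor $Y$, and $\Delta\Pi_V$ has right factor $V$. Two applications of \eqref{eq:mix} give
\[
|\cE(\Delta\Pi_V^\perp,\Delta+\Delta\Pi_V)|\le(4+2)\,\eta\,(4r+2\xi)\|\Delta\|_F\le18\xi\|\Delta\|_F .
\]
Using \eqref{eq:a3} and $\lambda\le1$, we conclude that
\begin{align}
\|\Delta\|_W^2&=\|\Delta\Pi_V\|_W^2+\ip{\Delta\Pi_V^\perp}{\Delta+\Delta\Pi_V}_W\notag\\
&\ge\lambda\|\Delta\Pi_V\|_F^2+\|\Delta\Pi_V^\perp\|_F^2-18\xi\|\Delta\|_F
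\ \ge\ \lambda\|\Delta\|_F^2-18\xi\|\Delta\|_F .\label{eq:lower}
\end{align}

Together, \eqref{eq:upper} and \eqref{eq:lower} give $\|\Delta\|_F\le25\xi/\lambda$. Then \eqref{eq:upper} gives $\|\Delta\|_W\le14\xi/\lambda$. Finally, $\|K\|_W^2\le(1+2\eta)\|K\|_F^2\le18\xi^2$ by \eqref{eq:mix}. The lemma follows from $J=\Delta+K$.
\end{proof}

\subsection{Greedy correction}

Every $P\succeq0$ of order $2n$ can be written as $\binom FG\binom FG^\top$. Then $C(P)=FG^\top$, and the diagonal of $P$ lists the squared row norms of $F$ and $G$. Lemma~\ref{lem:mix}, the bound \eqref{eq:noise} and the inequality $\sqrt{xy}\le(x+y)/2$ show that, for $P,P'\succeq0$,
\begin{align}
|\cE(C(P),C(P'))|&\le\frac{\gamma n}{2}\sum_{i=1}^{2n}P_{ii}P'_{ii}\le\frac\eta2\,\omega(P)\,\omega(P'),\label{eq:w1}\\
|\ip{N}{C(P)}_W|&\le\frac\delta2\tr P\le\frac{\sqrt k\,\delta}{2}\,\omega(P).\label{eq:w2}
\end{align}
We first show that the greedy steps compete with any fixed matrix.

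\begin{lem}[Greedy convergence]\label{lem:greedy}
For every $P^*\succeq0$, the last iterate of \textsc{Correct} satisfies $\Psi(P_m)\le\Psi(P^*)+\theta\,\omega(P^*)^2$.
\end{lem}

\begin{proof}
For symmetric $P$ and $P'$,
\[
\Psi(P+P')=\Psi(P)-2\ip{H(P)}{P'}+q(P'),\qquad q(P')=\|C(P')\|_W^2+\theta\,\omega(P')^2\ge0 .
\]
For a unit vector $z$ we have $\|C(zz^\top)\|_F^2\le1/4$ and $\omega(zz^\top)^2\le1/\nu+1/k\le2/\nu$. By \eqref{eq:w1} and $\eta\le\theta$,
\[
q(zz^\top)\le\Lambda:=\frac14+\frac{3\theta}{\nu}.
\]
Note that $m\ge4\Lambda k/\theta$. Each $P_l$ minimizes $\Psi$ among its own non-negative multiples, so $\ip{H(P_l)}{P_l}=0$.

The gaps $g_l=\Psi(P_l)-\Psi(P^*)$ are non-increasing, so we may assume that $g_0,\dots,g_m$ are all positive. Let $s_l$ be the largest eigenvalue of $H(P_l)$. Then
\[
0<g_l\le2\ip{H(P_l)}{P^*-P_l}\le2s_l\tr P^* .
\]
Thus $s_l>0$, $P^*\neq0$, and $s_l\ge g_l/(2\sqrt k\,\omega(P^*))$. The choice $\alpha=1$, $\beta=s_l/\Lambda$ shows that
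\[
g_{l+1}\le g_l-\frac{s_l^2}{\Lambda}\le g_l-\frac{g_l^2}{b},\qquad b=4\Lambda k\,\omega(P^*)^2 .
\]
Dividing by $g_lg_{l+1}$ gives $1/g_{l+1}\ge1/g_l+1/b$. Therefore $g_m\le b/m\le\theta\,\omega(P^*)^2$.
\end{proof}

\begin{lem}[Correction]\label{lem:correct}
Let $X,Y$ be incoherent bases with $\|\Pi_X^\perp\Mg\|_F\le r$ and $\|\Mg\Pi_Y^\perp\|_F\le r$. Write $\Mg-Z'=\Pi_X^\perp\Mg\Pi_Y^\perp+J$. Then $Z''=\textsc{Correct}(M,W,Z')$ satisfies
\[
\|Z''-\Mg\|_F\le12\sqrt\theta\,r+\|J\|_F+2\|J\|_W+2\sqrt{k/\theta}\;\delta .
\]
\end{lem}

\begin{proof}
Let $F=\Pi_X^\perp U\Sigma^{1/2}$, $G=\Pi_Y^\perp V\Sigma^{1/2}$ and $P^*=\binom FG\binom FG^\top$, so that $C(P^*)=\Pi_X^\perp\Mg\Pi_Y^\perp$. The matrix $A=\Pi_X^\perp U=U-X(X^\top U)$ satisfies
\[
\|A\|_{2,\infty}\le3\sqrt\nu,\qquad \|A\|_F\le\sqrt k,\qquad \|A\Sigma\|_F\le r .
\]
Since $\|F^i\|_2^2=\ip{A^i}{A^i\Sigma}$, we get $\sum_i\|F^i\|_2^4\le9\nu r^2$ and $\|F\|_F^2\le\sqrt k\,r$. The same bounds hold for $G$. Hence $\omega_*:=\omega(P^*)$ satisfies $\omega_*^2\le18r^2+4r^2=22r^2$.

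Put $\Gamma=C(P^*)-C(P_m)$ and $\omega_m=\omega(P_m)$. The residuals in \eqref{eq:psi} at $P^*$ and at $P_m$ are $N+J$ and $N+J+\Gamma$. By Lemma~\ref{lem:greedy} and \eqref{eq:w2},
\begin{align*}
\|\Gamma\|_W^2+\theta\omega_m^2
&\le2\theta\omega_*^2-2\ip{N+J}{\Gamma}_W\\
&\le2\theta\omega_*^2+\sqrt k\,\delta(\omega_m+\omega_*)+2\|J\|_W\|\Gamma\|_W\\
&\le2\theta\omega_*^2+\frac\theta2(\omega_m^2+\omega_*^2)+\frac{k\delta^2}{\theta}+\frac12\|\Gamma\|_W^2+2\|J\|_W^2 .
\end{align*}
Rearranging,
\[
\|\Gamma\|_W^2+\theta\omega_m^2\le5\theta\omega_*^2+4\|J\|_W^2+\frac{2k\delta^2}{\theta}.
\]
By \eqref{eq:w1} and bilinearity, $|\cE(\Gamma,\Gamma)|\le\frac\eta2(\omega_m+\omega_*)^2\le\theta(\omega_m^2+\omega_*^2)$. Therefore
\[
\|\Gamma\|_F^2\le6\theta\omega_*^2+4\|J\|_W^2+\frac{2k\delta^2}{\theta}\le132\,\theta r^2+4\|J\|_W^2+\frac{2k\delta^2}{\theta}.
\]
Take square roots and use $\Mg-Z''=\Gamma+J$.
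\end{proof}

\subsection{Putting everything together: proof of the main theorem}

\begin{lem}[One round]\label{lem:round}
Let $Z_t$ have rank at most $k$, and put $\rho=\max\{\|Z_t-\Mg\|_F,\ \sqrt k\,\delta/(\theta\lambda)\}$. Then:
\begin{enumerate}
\item[(1)] $\|Z_{t+1}-\Mg\|_F\le\rho/2$.
\item[(2)] If $\rho\le\sigma_{\min}/8$, then also $\|X\tY^\top-\Mg\|_F\le\rho/2$.
\end{enumerate}
\end{lem}

\begin{proof}
We apply Lemmas~\ref{lem:update} and~\ref{lem:correct} with $r=5\rho$. Since $\eta\le\theta\lambda$ and $\sqrt k\delta\le\theta\lambda\rho$, the bound in Lemma~\ref{lem:update} is at most
\[
\zeta:=28\cdot11\,\theta\rho=308\,\theta\rho .
\]

By Lemma~\ref{lem:clip}, $Y$ is an incoherent basis and $\|Z_t\Pi_Y^\perp\|_F\le3\|Z_t\Pi_V^\perp\|_F\le3\rho$. So $\|\Mg\Pi_Y^\perp\|_F\le4\rho$. By Lemma~\ref{lem:update}, the matrix $J_1=\tX Y^\top-\Mg\Pi_Y$ has Frobenius norm and weighted norm at most $\zeta$.

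It follows that $\|\Pi_U^\perp\tX\|_F\le\|\tX-\Mg Y\|_F\le\zeta$. By Lemma~\ref{lem:clip}, $X$ is an incoherent basis and $\|\Pi_X^\perp\tX\|_F\le3\zeta$. Hence
\begin{equation}\label{eq:X}
\|\Pi_X^\perp\Mg Y\|_F\le4\zeta,\qquad \|\Pi_X^\perp\Mg\|_F\le4\zeta+4\rho\le5\rho .
\end{equation}
By the transposed form of Lemma~\ref{lem:update}, the matrix $J_2=X\tY^\top-\Pi_X\Mg$ also has both norms at most $\zeta$.

(1) We have $Z'=\Pi_X\Mg+J_2+\Pi_X^\perp(\Mg\Pi_Y+J_1)$, so
\[
\Mg-Z'=\Pi_X^\perp\Mg\Pi_Y^\perp+J,\qquad J=-J_2-\Pi_X^\perp J_1=-J_2-J_1+\Pi_XJ_1 .
\]
Clearly $\|J\|_F\le2\zeta$. The matrix $\Pi_XJ_1$ has left factor $X$ and right factor $Y$, so \eqref{eq:mix} gives $\|\Pi_XJ_1\|_W^2\le(1+4\eta)\zeta^2$. Thus $\|J\|_W\le4\zeta$. By Lemma~\ref{lem:correct}, the output $Z''$ of \textsc{Correct} satisfies
\[
\|Z''-\Mg\|_F\le60\sqrt\theta\,\rho+10\zeta+2\sqrt\theta\,\rho=(62\sqrt\theta+3080\,\theta)\rho\le\rho/4 .
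\]
As $\Mg$ has rank $k$, we have $\|Z_{t+1}-Z''\|_F\le\|\Mg-Z''\|_F$. So the truncation at most doubles the error.

(2) Here $\|V^\top\Pi_Y^\perp\|_2\le\|\Mg\Pi_Y^\perp\|_F/\sigma_{\min}\le1/2$, so $V^\top\Pi_YV\succeq\frac34I$. With \eqref{eq:X},
\[
\|\Pi_X^\perp\Mg\|_F=\|\Pi_X^\perp U\Sigma\|_F\le2\|\Pi_X^\perp U\Sigma V^\top Y\|_F\le8\zeta .
\]
Therefore $\|X\tY^\top-\Mg\|_F\le\|J_2\|_F+8\zeta\le9\zeta\le\rho/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every $Z_t$ has rank at most $k$. Part (1) of Lemma~\ref{lem:round} and induction on $t$ give
\[
\|Z_t-\Mg\|_F\le\max\Big\{2^{-t}\|Z_0-\Mg\|_F,\ \frac{\sqrt k\,\delta}{\theta\lambda}\Big\}.\qedhere
\]
\end{proof}

\section{An alternative approach: a semidefinite program for the exact threshold}\label{app:sdp}

In this section we assume only (A1)--(A3) and $\eta<\lambda$. Put $\varepsilon_0=(\lambda-\eta)\epsilon^2/(12n)$.

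\subsection{The relaxation}

The variables are a vector $z\in\R^{n^2}$ and a symmetric matrix $\mathcal Z\succeq zz^\top$. Write $\mathcal Z=\sum_{l=0}^pz_lz_l^\top$ with $z_0=z$, and reshape each $z_l$ into an $n\times n$ matrix $K_l$. Let $G=\varepsilon_0I+\sum_lK_lK_l^\top$. The program is
\begin{align}
\text{minimize}\quad&\|K_0-M\|_W^2+\sum_{l\ge1}\|K_l\|_W^2\notag\\
\text{subject to}\quad&\sum_lK_lD_iK_l^\top\succeq\lambda G-2\varepsilon_0I&&\text{for all }i,\label{eq:s1}\\
&\sum_lK_le_je_j^\top K_l^\top\preceq\nu G&&\text{for all }j,\label{eq:s2}\\
&\tr(K_0^\top G^{-1}K_0)\le k,\qquad \tr\mathcal Z\le2L^2 .\label{eq:s3}
\end{align}
The objective and both sides of \eqref{eq:s1} and \eqref{eq:s2} are affine in $(z,\mathcal Z)$ and do not depend on the decomposition. The condition $\mathcal Z\succeq zz^\top$ and the first condition in \eqref{eq:s3} become semidefinite constraints through Schur complements. Constraints \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3} relax non-degeneracy, incoherence and the rank bound, respectively.

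The point with $K_0=\Mg$ and $p=0$ is feasible and has value $\|N\|_W^2$. Indeed, (A3) and (A1) give
\[
\Mg D_i{\Mg}^\top\succeq\lambda\Mg{\Mg}^\top,\qquad \Mg e_je_j^\top{\Mg}^\top\preceq\nu\Mg{\Mg}^\top ,
\]
and $\tr({\Mg}^\top G^{-1}\Mg)\le kL^2/(L^2+\varepsilon_0)$.

\begin{lem}\label{lem:sdp}
Every feasible point with value at most $\|N\|_W^2+\varepsilon_0$ satisfies
\[
\|K_0-\Mg\|_F\le\frac{2\sqrt{2k}\,\delta}{\lambda-\eta}+\frac\epsilon2 .
\]
\end{lem}

\begin{proof}
Let $\Delta_0=K_0-\Mg$ and $\Delta_l=K_l$ for $l\ge1$. Define
\[
A=\Pi_U^\perp G^{1/2},\qquad B_l=\Delta_l^\top U,\qquad Y_l=K_l^\top G^{-1/2}.
\]
Since $\Pi_U^\perp\Delta_l=\Pi_U^\perp K_l=AY_l^\top$, we have $\Delta_l=UB_l^\top+AY_l^\top$ for every $l\geq0$. Put
\[
a^2=\|A\|_F^2=\tr(\Pi_U^\perp G),\qquad b^2=\sum_l\|B_l\|_F^2,\qquad s^2=a^2+b^2 .
\]
As $G\succeq K_0K_0^\top$, we have $\|\Delta_0\|_F\le s$.

We bound $\sum_l\|\Delta_l\|_W^2$ from below. By \eqref{eq:a3}, $\sum_l\|UB_l^\top\|_W^2\ge\lambda b^2$. By \eqref{eq:s1},
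\[
\sum_l\|AY_l^\top\|_W^2=\sum_ie_i^\top\Pi_U^\perp\Big(\sum_lK_lD_iK_l^\top\Big)\Pi_U^\perp e_i\ge\lambda a^2-2n\varepsilon_0 .
\]
The unweighted cross terms vanish because $U^\top A=0$. So
\[
\sum_l\ip{UB_l^\top}{AY_l^\top}_W=\sum_{i,j}(W-E)_{ij}\ip{x_i}{y_j},\qquad
x_i=(U^i)^\top A^i,\quad y_j=\sum_l(B_l^j)^\top Y_l^j .
\]
By (A1), $\sum_i\|x_i\|_F^2\le\nu a^2$. Constraint \eqref{eq:s2} says that $\sum_l(Y_l^j)^\top Y_l^j\preceq\nu I$, so the matrix with rows $Y_0^j,\dots,Y_p^j$ has spectral norm at most $\sqrt\nu$. It follows that $\|y_j\|_F^2\le\nu\sum_l\|B_l^j\|_2^2$, and hence $\sum_j\|y_j\|_F^2\le\nu b^2$. By \eqref{eq:vec}, the cross term is at most $\eta ab\le\eta s^2/2$ in absolute value. Therefore
\[
\sum_l\|\Delta_l\|_W^2\ge(\lambda-\eta)s^2-2n\varepsilon_0 .
\]

For the upper bound, note that $K_0-M=\Delta_0-N$, and that $\|Y_0\|_F^2\le k$ by \eqref{eq:s3}. The assumption on the value and \eqref{eq:noise} give
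\[
\sum_l\|\Delta_l\|_W^2\le2\ip{N}{UB_0^\top+AY_0^\top}_W+\varepsilon_0\le2\sqrt k\,\delta(a+b)+\varepsilon_0\le2\sqrt{2k}\,\delta s+\varepsilon_0 .
\]
Thus $(\lambda-\eta)s^2\le2\sqrt{2k}\,\delta s+3n\varepsilon_0$. Since $3n\varepsilon_0/(\lambda-\eta)=\epsilon^2/4$, the lemma follows.
\end{proof}

\subsection{Final result}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
The feasible set is convex and lies in a ball of radius $O(L^2)$. The point given by $\Mg$ satisfies \eqref{eq:s1}--\eqref{eq:s3} with slack at least $\varepsilon_0/\mathrm{poly}(n,L)$, and the entries of $W$ are at most $n+1$. Adding a small multiple of the identity to its matrix $\mathcal Z$ therefore gives the center of a feasible ball of radius $1/\mathrm{poly}(n,L,1/\varepsilon_0)$. Given such inner and outer radii, the ellipsoid method finds a feasible point within $\varepsilon_0$ of the optimum in time polynomial in the input length and $\log(1/\varepsilon_0)$~\cite{GLS}.

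Lemma~\ref{lem:sdp} applies to this point. Let $\tM$ be the rank-$k$ truncated SVD of $K_0$. Truncation at most doubles the error, and $4\sqrt2<6$.
\end{proof}

\section{Necessity of the spectral gap condition and of the error bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part (1)]
Put $b=n/(\mu k)$ and $t=1/q$. Choose disjoint sets $S_1,\dots,S_k\subseteq[n]$ of size $b$, and let the columns of $U$ be their normalized indicator vectors. Split $S_1=S\cup S'$ with $|S|=tb$. Let $\Theta$ be the diagonal matrix with entries $-1$ on $S$ and $1$ elsewhere, and set
\[
M^+=UU^\top,\qquad M^-=\Theta UU^\top\Theta,\qquad
W_{ij}=\begin{cases}
\lambda/t&\text{on }S\times S,\\
1/(1-t)&\text{on }S'\times S',\\
0&\text{on }(S\times S')\cup(S'\times S),\\
1&\text{elsewhere.}
\end{cases}
\]
Both matrices have $k$ singular values equal to $1$, and they satisfy (A1) because $1/b=\mu k/n$. The matrix $U^\top D_iU=(\Theta U)^\top D_i(\Theta U)$ is diagonal. Its diagonal entries are the averages of row $i$ of $W$ over $S_1,\dots,S_k$, and each of these is $\lambda$ or $1$. As $W$ is symmetric, (A3) holds.

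The matrix $W-E$ acts only on the span of the normalized indicators of $S$ and $S'$. In that basis it equals
\[
b\begin{pmatrix}\lambda&0\\0&0\end{pmatrix}+b\begin{pmatrix}-t&-\sqrt{t(1-t)}\\-\sqrt{t(1-t)}&t\end{pmatrix}.
\]
The second summand has eigenvalues $\pm b\sqrt t$. So with $\gamma=\|W-E\|_2/n$ we have $\gamma\mu k=\|W-E\|_2/b\le\lambda+\sqrt t$.

Finally, $M^+-M^-$ equals $2/b$ on $(S\times S')\cup(S'\times S)$ and vanishes elsewhere. Hence $W\circ(M^+-M^-)=0$ and $\|M^+-M^-\|_2=2\sqrt{t(1-t)}\ge\sqrt t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part (2)]
Let $h_1,\dots,h_k\in\{\pm1\}^n$ be distinct columns of a Hadamard matrix, with $h_1$ the all-one vector. Put $V=n^{-1/2}[h_1,\dots,h_k]$ and $\beta=1-\lambda\ge1/2$. For $2\le i\le k$ define the rows
\[
W^i=(h_1-\beta h_i)^\top,\qquad \Delta^i=n^{-1/2}(h_i+\beta h_1)^\top .
\]
All other rows of $W$ are all-one, and all other rows of $\Delta$ are zero. Then $\|W-E\|_2=\beta\sqrt n$, so (A2) holds with $\gamma=n^{-1/2}$. Every entry of $W$ lies in $[\lambda,2]$, so (A3) holds for every ground truth.

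Using $h_i\circ h_i=h_1$, we find $(W\circ\Delta)^i=(1-\beta^2)n^{-1/2}h_i^\top$ for $2\le i\le k$. These rows are orthogonal, so
\[
\|W\circ\Delta\|_2=1-\beta^2\le2\lambda .
\]
The Gram matrix of the $k-1$ non-zero rows of $\Delta$ is $I+\beta^2\mathbf 1\mathbf 1^\top$, so
\[
\|\Delta\|_2^2=1+\beta^2(k-1)\ge k/4 .
\]

Let $s=\delta/(1-\beta^2)$ and $M^\pm=VV^\top\pm s\Delta=(V\pm s\Delta V)V^\top$. At $s=0$ these matrices have incoherence $1$ and condition number $1$. By continuity, for small $s$ they have rank $k$, satisfy (A1) with $\mu=2$, and have condition number at most $2$. With $M=VV^\top$ we get $\|W\circ(M-M^\pm)\|_2=\delta$ and
\[
\|M^+-M^-\|_2=2s\|\Delta\|_2\ge s\sqrt k\ge\frac{\sqrt k\,\delta}{2\lambda}.\qedhere
\]
\end{proof}

\end{document}
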